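# How Much Distribution Shift Can a Counterfactually Fair Logistic Bandit Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Unconstrained bandit algorithms attain optimal dynamic regret without knowing how much the environment changes. We show that a counterfactual fairness constraint destroys this property, and we locate the point at which it is lost. We study causal logistic bandits with oblivious shifts, independent contexts, and factual features of full-rank covariance. Rates are in expectation and hold up to polylogarithmic factors for fixed dimension and conditioning.

If the parameter is known to change at most $L$ times, the minimax rate for regret and violation is $(L+1)^{1/3}T^{2/3}$. If $L$ is unknown, a learner with violation $B\ge T^{2/3}$ in stationary environments can tolerate $\min\{B^5/T^3,B\}$ changes and, in the worst case, no more. Below this threshold, one algorithm has regret and violation of order $B+L^{1/3}T^{2/3}$. Above it, every such learner can be forced into linear regret. Thus a learner that is optimal without shift can stay optimal up to $T^{1/3}$ changes, and then fails completely. With i.i.d. contexts, a fixed finite decision set and overlapping protected groups, optimality extends to $T^{1/2}$ changes, and we determine the rate beyond that point. We prove the corresponding results for path length and for the drift measures in between.

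## 1. Introduction

Systems that make decisions about people stay in use while the population, and the effects of those decisions, change. Counterfactual fairness asks that an individual's outcome would have been similar under a different value of a protected attribute (Kusner et al., 2017). It is hard to maintain over time because the counterfactual outcome is never observed. A decision can become fair, or stop being fair, while the rewards that the system collects look exactly as before.

Chen et al. (2025) formulated this learning problem as a causal logistic bandit with no known safe decision, and left distribution shift as an open direction. Huh et al. (2026) showed that a coverage condition is needed, and that under full-rank coverage the stationary minimax rate is $T^{2/3}$. In particular, the $\sqrt T$ rate stated by Chen et al. cannot hold in general, and we do not use it.

In this paper, we treat the shifting problem with the regret and violation used in both papers. Without constraints, not knowing the amount of shift costs only logarithmic factors (Auer et al., 2019; Wei & Luo, 2021). With the fairness constraint it can cost linear regret. A learner that refuses a profitable decision must be confident that the decision is unfair *now*. Knowing that it is slightly unfair on average is not enough, since it might be fair half of the time.

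### 1.1. Our Contributions

We measure shift by $L_p=\sum_t\|\theta_{t+1}-\theta_t\|^p$ for $p\in[0,1]$. Thus $L_0$ counts changes and $L_1$ is the path length. The following hold for oblivious shifts, under boundedness, feasibility and coverage (Assumptions 1–3), up to polylogarithmic factors for fixed conditioning.

- **Known shift.** If $L_p\le L\le T$ is known, the minimax rate is $T^{2/3}+L^{1/(3+p)}T^{(2+p)/(3+p)}$. The context law may change in every round at no extra cost.
- **Unknown shift.** The largest shift compatible with stationary violation $B\ge T^{2/3}$ is
$$\min\{B^{5+p}/T^{3+p},\;B^{1+p/2}/T^{p/2}\}.$$
One algorithm reaches this threshold for all $p$ at once. Past it, every learner with that stationary guarantee has linear worst-case regret. The violation bound of our algorithm continues to hold past the threshold.
- **Overlap.** With i.i.d. contexts and overlapping groups (Assumption 4), the abrupt failure at the first threshold becomes a gradual one, whose rate we determine. The second threshold remains. Consequently, no learner has sublinear regret and violation under every sublinear amount of shift.

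Table 1: Worst-case rates with $L$ changes, omitting polylogarithmic factors. The last two rows concern learners that attain $T^{2/3}$ when $L=0$.

| Result | Constraint | Shift | Larger of regret and violation |
|---|---|---|---|
| Wei & Luo (2021) | None | Unknown | $\sqrt{(L+1)T}$ |
| Huh et al. (2026) | Counterfactual | None | $T^{2/3}$ |
| Theorems 1, 3 | Counterfactual | Known | $(L+1)^{1/3}T^{2/3}$ |
| Theorems 1, 3, 4 | Counterfactual | Unknown | $(L+1)^{1/3}T^{2/3}$ up to $L\approx T^{1/3}$, then $T$ |
| Theorems 2, 3, 4 | Counterfactual, Assumption 4 | Unknown | $\min\{T,\,(L+1)^{1/3}T^{2/3}+LT^{1/3}\}$ |

### 1.2. Related Work

**Causal fairness.** The closest work is Huh et al. (2026), who assume a fixed parameter and i.i.d. contexts. We use their coverage condition. Our hard instances borrow their three roles of a profitable, a safe and an informative decision. In the stationary case, their dependence on dimension and curvature is much better than ours. Kichutkin & Marx (2026) ask when a fixed predictor remains causally fair under shift, with no online learning.

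**Changing constraints.** Si Salem (2026) bounds dynamic regret with observed constraint values that may cancel across rounds. Stradi et al. (2026) treat observed, corrupted constraints against a fixed randomized comparator. Here the constraint is unobserved, violations do not cancel, and the comparator is the best fair decision in each round.

**Techniques.** Our lower bounds parallel the limits on adaptive confidence sets (Low, 1997; Robins & van der Vaart, 2006). Sahu & Wells (2026) prove limits of that kind for inference in non-stationary bandits. We build on the following known ideas:

- Random bursts of exploration at many scales come from Auer et al. (2019) and Wei & Luo (2021).
- Quadratic tests and random-sign priors are classical (Ingster & Suslina, 2003).
- Price doubling is a discrete form of the exponential penalty of Sinha & Vaze (2024), used for contextual bandits by Sarkar & Sinha (2026).
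- Section 3.4 uses a smoothed form of the normalization of Lewis (1978).
- Appendix E.2 cancels moments with parity distributions, as in Alon et al. (2003).

### 1.3. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[x]_+=\max\{x,0\}$ and $g(x)=(1+e^{-x})^{-1}$. An interval is a set of consecutive rounds. We use the following inequality (Pinelis, 1994, Theorem 3.5). If $\xi_1,\dots,\xi_k$ are martingale differences in a Euclidean space with $\|\xi_i\|\le2$, then
$$\mathbb P\Big(\Big\|\tfrac1k\sum_{i\le k}\xi_i\Big\|\ge x\Big)\le2e^{-kx^2/8}.\tag{1}$$

## 2. A Theoretical Framework for Fair Bandits under Shift

### 2.1. Logistic bandits with a changing causal model

We use the causal model of Chen et al. (2025), with protected attribute $A$, confounded features $W$, intermediate features $M$, a decision and a binary outcome. Before play, the environment fixes context laws $P_1,\dots,P_T$ and parameters $\theta_1,\dots,\theta_T\in\mathbb R^n$. The horizon $T\ge8$ is known.

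In round $t$, a context $(\mathbf a_t,\mathbf w_t,\mathbf m_t)\sim P_t$ is drawn independently. It determines a finite decision set $\mathcal D_t$ and a counterfactual attribute value $\mathbf a_t'$. A known map $f$ gives the factual and counterfactual features
$$z_t(d)=f(\mathbf a_t,\mathbf w_t,\mathbf m_t,d),\qquad z_t'(d)=f(\mathbf a_t',\mathbf w_t,\mathbf m_t,d).$$
The learner sees the context and chooses $d_t\in\mathcal D_t$. It then observes only a Bernoulli outcome $y_t$ with mean $r_t(d_t)$, where $r_t(d)=g(z_t(d)^\top\theta_t)$.

### 2.2. Regret, violation and shift

For a tolerance $\tau\ge 0$, the fairness effect and its excess are
$$\Delta_t(d)=g(z_t(d)^\top\theta_t)-g(z_t'(d)^\top\theta_t),\qquad c_t(d)=[|\Delta_t(d)|-\tau]_+ .$$
Let $d_t^*$ maximize $r_t$ over the decisions with $c_t(d)=0$. Define
$$\mathcal R(T)=\sum_{t=1}^T\big(r_t(d_t^*)-r_t(d_t)\big),\qquad\mathcal V(T)=\sum_{t=1}^Tc_t(d_t).$$
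The *loss* is $\max\{\mathbb E\mathcal R(T),\mathbb E\mathcal V(T)\}$. The shift is $L_p=\sum_{t<T}\|\theta_{t+1}-\theta_t\|^p$, with $0^0=0$. Throughout, $p\in[0,1]$ and $L$ is an upper bound on $L_p$. Our algorithms are given neither $p$ nor $L$.

### 2.3. Model assumptions and definitions

**Assumption 1 (Boundedness).** Features have norm at most 1, and $\theta_t\in\Theta=\{\theta:\|\theta\|\le S\}$ for a known $S\ge1$.

**Assumption 2 (Feasibility).** In each round, almost surely, some decision has $c_t(d)=0$. The learner need not know which.

**Assumption 3 (Coverage).** There are a known $\sigma>0$ and a known randomized decision rule $\nu$, such as the uniform rule, with $\mathbb E_{P_t,\nu}[z_t(d)z_t(d)^\top]\succeq\sigma\mathbf I$ for every $t$.

The next assumption is used only where stated.

**Assumption 4 (Overlap).** Contexts are i.i.d., there are $K$ fixed decisions, $A\in\{0,1\}$ and $\mathbf a_t'=1-\mathbf a_t$. Moreover, $\mathbb P(A=a\mid W,M)\ge\omega$ for both values of $a$ and a known $\omega>0$.

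**Definition 1 (Rate and thresholds).** For a target $B$, write $b=B/T$ and set
$$\Psi_p(L)=L^{\frac1{3+p}}T^{\frac{2+p}{3+p}},\qquad L_p^{\rm f}(B)=T^2b^{5+p},\qquad L_p^{\rm i}(B)=Tb^{1+p/2}.$$
The superscripts stand for *faint* and *invisible*, the two kinds of shift described in Section 4.

Let $\kappa=1/\dot g(S)$ and $\mu=\sigma/\kappa\le1/4$. Then $n,S,\kappa\le1/\mu$. Put
$$\Lambda=C_0\max\{1/\mu,\log T\}$$
for a sufficiently large absolute constant $C_0$. Under Assumption 4, include $K/\omega$ in the maximum. We repeatedly use the fact that an absolute constant times a product of $j\ge1$ of these quantities is at most $\Lambda^j$. The notation $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hides fixed powers of $\Lambda$, which we have not optimized.

## 3. Methods for Fair Bandits under Shift

The algorithm runs in phases. Each phase has a *level* $\gamma\in[T^{-1/3},1/2]$ and a *price* $\lambda\ge1$, both powers of two. We number rounds from the start of the phase. Let $J=\lceil\log_2T\rceil+3$. *Lane* $j$ consists of the rounds congruent to $j$ modulo $J$.

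### 3.1. Tracking and auditing the parameter

Let $\hat\theta_t\in\Theta$ be the current estimate and $u_t=\theta_t-\hat\theta_t$. A *probe* draws $d_t$ from $\nu$ and records the score
$$s_t=\big(y_t-g(z_t(d_t)^\top\hat\theta_t)\big)z_t(d_t),\qquad\|s_t\|\le1 .$$
Given $\hat\theta_t$, its mean is $\mathbf G_tu_t$, where
$$\mathbf G_t=\mathbb E_{P_t,\nu}\Big[zz^\top\!\int_0^1\dot g\big(z^\top(\hat\theta_t+xu_t)\big)dx\Big],\qquad\mu\mathbf I\preceq\mathbf G_t\preceq\tfrac14\mathbf I.\tag{2}$$

**The tracker** starts at $\hat\theta=0$ and probes in the rounds that are multiples of $J/\gamma$. Let $\alpha_k=\sqrt{40\log T/k}$. After each probe, it looks for a $k$ such that its last $k$ scores were all collected since its last update, and their average $\bar s$ satisfies $\|\bar s\|\ge\alpha_k/\mu$. If there is such a $k$, it takes the smallest and updates $\hat\theta\leftarrow\mathrm{Proj}_\Theta(\hat\theta+4\bar s)$.

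**Proposition 1.** *Run the tracker from a fixed round to the horizon. With probability at least $1-T^{-2}$:*

*(a) For every $h\ge\gamma$, the set $\{t:\|u_t\|>h\}$ is covered by at most $\Lambda^3(1+Lh^{-p})$ disjoint intervals. On each of them, $\hat\theta_t$ is constant, the parameters $\theta_t$ have diameter at most $\mu h$, and $\langle\mathbf G_tu_t,e\rangle\ge\mu h/2$ for a single unit vector $e$.*

*(b) If $L\le T\gamma^{3+p}$, then $\sum_t\|u_t\|^2\le\Lambda^{10}\gamma^2T$.*

The learner cannot check the condition in (b), so it tests the tracker instead.

**An auditor** has a lane and a rate $\pi\in[\gamma,1]$. For each power of two $m\in[2,T]$, it cuts time into consecutive blocks of $Jm$ rounds. It selects each block independently with probability $\pi$, and collects a score in each of the $m$ rounds of its lane in a selected block. For such a block $I$, it computes from these scores
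$$U_I=\frac1m\sum_{t\ne t'}\langle s_t,s_{t'}\rangle .$$
Let $Z_m$ be the sum of $U_I$ over the selected blocks of this size completed so far. The auditor raises an *alarm* when, for some $m$,
$$Z_m>\Gamma_m:=\Lambda^{14}\big(\pi\gamma^2T+\sqrt{\pi T/m}\big).$$
The *basic auditor* uses lane 1, rate $\gamma$ and the probes defined above. The sum $Z_m$ accumulates evidence from many blocks, even when each is too short to reveal an error by itself.

Call a sequence $(v_t)$ *coherent* if the following holds for every $h\in[\gamma,1]$. The set $\{t:\|v_t\|>h\}$ is covered by at most $\Lambda^3(1+Lh^{-p})$ disjoint intervals, on each of which $\langle v_t,e\rangle\ge h/\Lambda$ for a single unit vector $e$.

**Proposition 2.** *Let $(v_t)$ be a deterministic sequence of at most $T$ vectors of norm at most 1. Suppose that the scores in an auditor's lane have norm at most 1 and means $v_t$, and are independent of each other and of the block selections.*

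*(a) If $\sum_t\|v_t\|^2\le\Lambda^{10}\gamma^2T$, the probability of any alarm is at most $\Lambda^{-3}$.*

*(b) Suppose that $(v_t)$ is coherent and that $\epsilon\in[\gamma,1]$ satisfies*
$$L\le\min\{\pi T^2\epsilon^{4+p},\;T\epsilon^{1+p/2}\}.\tag{3}$$
*With probability at least $1-T^{-2}$, the sum of $\|v_t\|$ through the first alarm, or through the end if there is none, is at most $2\Lambda^{19}\epsilon T$.*

### 3.2. Online learning algorithm

Let $\hat r_t$ and $\hat c_t$ be the reward and excess computed with $\hat\theta_t$ in place of $\theta_t$. Put $\tilde c_t(d)=\hat c_t(d)-\min_{d'}\hat c_t(d')$.

> **Algorithm 1: Track, Audit and Price**
>
> **Input:** a target $B\in[T^{2/3},T]$. Let $\gamma$ be the power of two in $[b,2b)$ and let $\lambda=1$. Repeat until round $T$:
>
> 1. If $\gamma=1$, play arbitrarily until the end.
> 2. Start a phase with a fresh tracker and a fresh basic auditor.
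> 3. In each round, probe if the tracker or an auditor asks for it. Otherwise play the *greedy* decision $d_t\in\arg\max_d\{\hat r_t(d)-\lambda\tilde c_t(d)\}$.
> 4. After an alarm, set $(\gamma,\lambda)\leftarrow(2\gamma,1)$ and end the phase.
> 5. Otherwise, if the sum of $\tilde c_t(d_t)$ over the greedy rounds of the phase has reached $\Lambda^{25}\gamma T$, set $\lambda\leftarrow2\lambda$ and end the phase.

**Remark 1.** Some decision has $\tilde c_t=0$, so a greedy decision satisfies $\lambda\tilde c_t(d_t)\le1$. Step 5 therefore never applies when $\lambda=1/\gamma$, and $\lambda\gamma\le1$ always holds. The algorithm needs only vector arithmetic and a pass over the decision set in each round.

### 3.3. Regret and constraint violation bounds

**Theorem 1.** *Under Assumptions 1–3, for every $p\in[0,1]$ and every environment with $L_p\le L\le T$, Algorithm 1 satisfies*
$$\mathbb E\mathcal V(T)\le\Lambda^{27}\big(B+\Psi_p(L)\big).$$
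*If also $L\le\min\{L_p^{\rm f}(B),L_p^{\rm i}(B)\}$, then the same bound holds for $\mathbb E\mathcal R(T)$.*

**Proof sketch.** Once $\gamma T\ge\Psi_p(L)$, alarms are unlikely, so the level seldom rises much further. Below the threshold, the auditor limits the total estimation error of a phase to $\widetilde{\mathcal O}(\gamma T)$. At price $\lambda$, this error costs $\widetilde{\mathcal O}(\lambda\gamma T)$ in regret. However, the price reached $\lambda$ only after the previous phase spent its whole violation allowance at price $\lambda/2$. That spending earned enough reward to pay for the current phase. Only the first phase of each level is left unpaid. Appendix D gives the proof.

### 3.4. Improved bounds under overlap

Under overlap, the counterfactual effect of a decision can be measured by giving the same decision to the other group. If that decision is nearly fair, the measurement causes little violation. The learner can then use the reward earned at a high price to pay for more audits.

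We change Algorithm 1 in two ways. First, each phase is preceded by $\lceil\gamma T\rceil$ *calibration* rounds, in which decisions are arbitrary and contexts are recorded. Second, for each $\ell=2^i$ with $1\le\ell\le\lambda$, we add an auditor with lane $i+2$ and rate $\ell\gamma$.

This auditor draws $d$ uniformly. If $\tilde c_t(d)\le1/\ell$, it plays $d$ and sets $\zeta=z_t(d)$. Otherwise it plays a decision with $\tilde c_t=0$ and sets $\zeta=0$.

The vectors $\zeta$ may have singular covariance, so we normalize them. Let $\mathbb E_{t,\ell}$ denote expectation over $\zeta$ with $\hat\theta_t$ held fixed. Let $\widehat{\mathbb E}_{t,\ell}$ be the same expectation with the context drawn uniformly from the calibration sample. Define
$$\mathbf H_{t,\ell}=\arg\min_{\mathbf H\succ0}\Big\{\widehat{\mathbb E}_{t,\ell}\sqrt{1+\|\mathbf H\zeta\|^2}+\gamma\operatorname{tr}\mathbf H-\log\det\mathbf H\Big\}.\tag{4}$$
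The auditor's score is
$$\big(y_t-g(\zeta^\top\hat\theta_t)\big)\,\psi(\mathbf H_{t,\ell}\zeta),\qquad\psi(x)=x/\sqrt{1+\|x\|^2}.$$

**Theorem 2.** *Under Assumptions 1–4, the modified algorithm satisfies the violation bound of Theorem 1. For every $p\in[0,1]$ and every environment with $L_p\le L\le L_p^{\rm i}(B)$, it also satisfies*
$$\mathbb E\mathcal R(T)\le\Lambda^{27}\Big(B+\Psi_p(L)+\frac{BL}{L_p^{\rm f}(B)}\Big).$$

## 4. Matching Lower Bounds

We use two instances with $n=2$, $S=2$, $\tau=1/4$ and decisions $\{0,1\}$. The attribute is i.i.d. uniform on $\{0,1\}$. Decision 0 has $z=z'=0$. Decision 1 has the following pairs $(z,z')$.

| Instance | Group 0 | Group 1 |
|---|---|---|
| $\mathsf O$ (overlap) | $(\mathbf e_1,\mathbf e_2)$ | $(\mathbf e_2,\mathbf e_1)$ |
| $\mathsf C$ (coverage only) | $(\mathbf e_1,\mathbf e_2)$ | $(\mathbf e_2,-\mathbf e_2)$ |

Instance $\mathsf O$ arises with constant $W$ and $M$, and instance $\mathsf C$ arises with $W=A$. Both satisfy Assumptions 1–3 with $\sigma=1/4$. Instance $\mathsf O$ also satisfies Assumption 4. On both, $\Lambda=\mathcal O(\log T)$.

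The learner may know the instance, and hence that decision 0 is always fair. Only the parameter sequence is unknown. Below, $c$ and $C$ are positive absolute constants.

**Theorem 3 (Known shift).** *On either instance, for every $p\in[0,1]$, every $L\in[0,T]$ and every learner, some sequence with $L_p\le L$ gives*
$$\mathbb E[\mathcal R(T)+\mathcal V(T)]\ge c\big(T^{2/3}+\Psi_p(L)\big).$$

**Theorem 4 (Unknown shift).** *Let $p\in[0,1]$ and $1\le B\le2^{-13}T$. Suppose that a learner has $\mathbb E\mathcal V(T)\le B$ for every constant parameter sequence on the instance in question.*

*(a) On either instance, some sequence with $L_p\le CL_p^{\rm i}(B)$ gives $\mathbb E\mathcal R(T)\ge T/256$.*

*(b) On $\mathsf C$, some sequence with $L_p\le CL_p^{\rm f}(B)$ gives $\mathbb E\mathcal R(T)\ge T/256$.*

*(c) On $\mathsf O$, suppose also that $\mathbb E\mathcal R(T)\le B$ for every constant sequence. For every $L\ge CL_p^{\rm f}(B)$, some sequence with $L_p\le L$ gives $\mathbb E\mathcal R(T)\ge c\min\{T,BL/L_p^{\rm f}(B)\}$.*

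**Proof sketch.** If decision 1 always exceeds the tolerance by $32B/T$, the learner must usually refuse it. We construct shifts with the same average effect, under which decision 1 is fair for a constant fraction of the rounds. The *faint* shifts in (b) and (c) need more probes to detect than the learner can afford. The *invisible* shifts in (a) include rare spikes that make the observations exactly i.i.d. Appendix E gives the proof.

**Corollary 1.** *Fix the model constants so that the class considered contains $\mathsf C$, or contains $\mathsf O$ when Assumption 4 is imposed. Let $L\le T$. Call a learner stationary-optimal if its loss is $\widetilde{\mathcal O}(T^{2/3})$ whenever the parameter is constant.*

*(a) When $p$ and $L$ are known, the minimax loss is $\widetilde\Theta(T^{2/3}+\Psi_p(L))$.*

*(b) Under Assumptions 1–3, one stationary-optimal learner attains this rate for all $L\le T^{(1-p)/3}$. Every stationary-optimal learner has linear regret in some environment with $L_p=\widetilde{\mathcal O}(T^{(1-p)/3})$.*

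*(c) Under Assumptions 1–4, the best worst-case loss of a stationary-optimal learner is*
$$\widetilde\Theta\big(\min\{T,\;T^{2/3}+\Psi_p(L)+LT^{(1+p)/3}\}\big),$$
*and one learner attains it for all $p$ and $L$. It equals the rate in (a) up to $L=T^{1/2}$ for $p=0$, and up to $L=T^{1/9}$ for $p=1$.*

*(d) On either instance, every learner with worst-case stationary violation $o(T)$ has linear regret along some sequences with $L_p=o(T)$.*

*Proof.* For (a), take $B=\max\{T^{2/3},\Psi_p(L)\}$. Then $L\le Tb^{3+p}$, which is at most both thresholds, so Theorems 1 and 3 apply.

For the upper bounds in (b) and (c), take $B=T^{2/3}$. Then $L_p^{\rm f}=T^{(1-p)/3}$ and $L_p^{\rm i}=T^{(4-p)/6}$. If $L>L_p^{\rm i}$, then $LT^{(1+p)/3}>T$ and the upper bound in (c) is trivial. The lower bounds follow from Theorems 3 and 4 with $B=\widetilde{\mathcal O}(T^{2/3})$. When $L<CL_p^{\rm f}(B)$, the last term in (c) is $\widetilde{\mathcal O}(T^{2/3})$, so Theorem 3 suffices.

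Part (d) follows from Theorem 4(a), since $L_p^{\rm i}(B)\le B$. ∎

## 5. Conclusion

The violation that a learner promises in a stationary environment limits the shift that it can tolerate. We determined this limit up to polylogarithmic factors, both under coverage and under overlap with i.i.d. contexts. Two questions remain open. The first is the optimal dependence on dimension and curvature, since our bounds contain large powers of $\kappa/\sigma$. The second is whether Theorem 2 holds when the context law also changes.

## Organization of the Appendix

- Appendix A analyzes the tracker.
- Appendix B analyzes the auditors.
- Appendix C treats the normalization used under overlap.
- Appendix D proves Theorems 1 and 2.
- Appendix E proves Theorems 3 and 4.

## A. The Tracker: Proof of Proposition 1

The differences $s_t-\mathbf G_tu_t$ at tracker rounds are martingale differences of norm at most 2. Apply (1) and take a union bound over at most $T^2$ windows. With probability at least $1-T^{-2}$, their average over any $k$ consecutive tracker rounds has norm at most $\alpha_k$. We work on this event.

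**Pieces.** Since $\|u_t\|\le2S$, we may assume $\gamma\le h<2S$. Put $\delta=\mu h/2\le h/8$. Cut time into *pieces*, starting a new one whenever $\theta_t$ is farther than $\delta$ from the first parameter $\theta^\circ$ of the current piece. By subadditivity of $x\mapsto x^p$, each new piece uses at least $\delta^p$ of the shift. The number of pieces is therefore at most
$$1+L\delta^{-p}\le(2/\mu)(1+Lh^{-p}).$$

**Contraction.** The updates divide a piece into intervals $I_0,I_1,\dots$ on which the estimate is constant. Let $w_j=\theta^\circ-\hat\theta$ on $I_j$. For $j\ge1$, the update ending $I_j$ uses only scores from $I_j$. By (2), their average is
$$\bar s=\bar{\mathbf G}w_j+x+\bar\xi,\qquad\mu\mathbf I\preceq\bar{\mathbf G}\preceq\tfrac14\mathbf I,\quad\|x\|\le\delta/4,\quad\|\bar\xi\|\le\alpha_k\le\mu\|\bar s\|.$$
Since $\mu\le1/4$, this gives $\|\bar s\|\le(\|w_j\|+\delta)/3$. Projection is nonexpansive, so
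$$\|w_{j+1}\|\le(1-4\mu)\|w_j\|+\delta+\tfrac{4\mu}3(\|w_j\|+\delta)\le(1-2\mu)\|w_j\|+2\delta .$$
Hence $\|w_j\|\le2Se^{-2\mu(j-1)}+h/2$.

If $j\ge1+\log(8S/h)/(2\mu)$, then $\|u_t\|\le3h/4+\delta<h$ on $I_j$. Keep only the intervals that contain a round with $\|u_t\|>h$. There are at most $\Lambda^2$ in each piece, and at most $\Lambda^3(1+Lh^{-p})$ in total.

On a kept interval, $\|w_j\|\ge7h/8$. With $e=w_j/\|w_j\|$, every round of the interval satisfies
$$\langle\mathbf G_tu_t,e\rangle\ge\mu\|w_j\|-\delta/4\ge\mu h/2 .$$
The parameters on it have diameter at most $2\delta=\mu h$. This proves (a).

**Lengths.** Suppose that a kept interval contains $k+1\ge2$ tracker rounds. The first $k$ of them did not trigger an update, so their average satisfies
$$\mu h/2-\alpha_k\le\|\bar s\|<\alpha_k/\mu .$$
Thus $k\le640\log T/(\mu^4h^2)$. The interval has length at most $(k+2)J/\gamma$, where we take $k=0$ if it contains fewer than two tracker rounds. Since $h<2S$, this length is at most $\Lambda^6/(\gamma h^2)$.

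If $L\le T\gamma^{3+p}$, then $1+Lh^{-p}\le2T\gamma^3$. It follows that $\#\{t:\|u_t\|>h\}\le2\Lambda^9\gamma^2T/h^2$. Therefore
$$\sum_t\|u_t\|^2\le\gamma^2T+\int_\gamma^{2S}2h\,\frac{2\Lambda^9\gamma^2T}{h^2}\,dh\le\Lambda^{10}\gamma^2T.\qquad∎$$

## B. The Auditors: Proof of Proposition 2

Define scores in all rounds of the lane, whether or not they are collected. For a block $I$, with sums over its $m$ lane rounds, put
$$\phi_I=\frac1m\Big\|\sum v_t\Big\|^2,\qquad\rho_I=\frac1m\sum\|v_t\|^2\le1 .$$

**Lemma 1.** *We have $U_I\ge-1$, $\mathbb EU_I=\phi_I-\rho_I$ and $\operatorname{Var}U_I\le4\phi_I+4$. For $0<\eta\le1/400$,*
$$\mathbb Ee^{-\eta U_I}\le1-\min\{\eta\phi_I/2,\,1/12\}+\eta\rho_I+5\eta^2 .$$

*Proof.* The identity $mU_I=\|\sum s_t\|^2-\sum\|s_t\|^2$ gives the lower bound, and independence gives the mean. With $\xi_t=s_t-v_t$ and $V=\sum v_t$,
$$m(U_I-\mathbb EU_I)=2\sum_t\langle\xi_t,V-v_t\rangle+2\sum_{t<t'}\langle\xi_t,\xi_{t'}\rangle .$$
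The terms are uncorrelated and $\mathbb E\|\xi_t\|^2\le1$. Also, $\sum_t\|V-v_t\|^2\le m\|V\|^2+m$. So the variance is at most $4\phi_I+4/m+2\le4\phi_I+4$.

If $\eta\phi_I\le1/4$, use $e^{-x}\le1-x+x^2$ for $x\ge-1$. This gives
$$\mathbb Ee^{-\eta U_I}\le1-\eta\phi_I+\eta\rho_I+\eta^2(\phi_I^2+4\phi_I+5)\le1-\eta\phi_I/2+\eta\rho_I+5\eta^2 .$$
Otherwise $\phi_I>100$, and Chebyshev's inequality gives
$$\mathbb P(U_I\le\phi_I/2)\le\frac{4\phi_I+4}{(\phi_I/2-1)^2}<\frac15 .$$
Then $\mathbb Ee^{-\eta U_I}\le\frac15e^{1/400}+\frac45e^{-1/8}<11/12$. ∎

Below we use $\pi\gamma^2T\ge\gamma^3T\ge1$.

### B.1. Proof of part (a)

Fix $m$. Let $Q=\sum_t\|v_t\|^2$, and let $\iota_I$ indicate that block $I$ is selected. There are at most $T/m$ complete blocks, and $\sum_I\phi_I\le Q$. At every time,
$$Z_m\le\sum_I\iota_I\phi_I+\sum_{I\text{ completed so far}}\iota_I(U_I-\mathbb EU_I).$$
By Markov's inequality, the first sum exceeds $\Gamma_m/2$ with probability at most $2\Lambda^{-4}$. The second has independent centered terms, with total variance at most $4\pi Q+4\pi T/m\le4\Lambda^{-18}\Gamma_m^2$. By Kolmogorov's inequality, it ever exceeds $\Gamma_m/2$ with probability at most $16\Lambda^{-18}$. A union bound over at most $J$ block sizes proves (a). ∎

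### B.2. Proof of part (b)

Let $t_0$ be the first time at which $\sum_{t\le t_0}\|v_t\|\ge\Lambda^{19}\epsilon T$. If there is none, we are done. Otherwise it suffices to show that an alarm occurs by $t_0$ with probability at least $1-T^{-2}$. From now on we consider only rounds up to $t_0$.

**Step 1: Normalizing the shift.** Set $q=0$ if $\pi T\epsilon^3\le1$, and $q=p$ otherwise. Put
$$a=1+q/2,\qquad E=\min\{\pi T^2\epsilon^{4+q},\;T\epsilon^a\}.$$
We claim that
$$\pi E\ge1\quad\text{and}\quad Lh^{-p}\le Eh^{-q}\ \text{ for all }h\ge\epsilon.\tag{5}$$
In the first case, $E=\pi T^2\epsilon^4\ge L\epsilon^{-p}$ by (3), and $\pi E=(\pi T\epsilon^2)^2\ge1$. In the second case, $E\ge L$ by (3), and both terms defining $E$ are at least $T\epsilon^2\ge1/\pi$.

**Step 2: Choosing an amplitude.** Let $N(h)=\#\{t:\|v_t\|>h\}$. The grid $\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap(0,1]$ has at most $J$ points. Let $h$ maximize $h^aN(h)$ on it. Write $N=N(h)$, and define $\Xi$ by $h^aN=\Xi\epsilon^aT$.

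Since $a\ge1$, summing over grid points $h'$ gives
$$\Lambda^{19}\epsilon T\le\epsilon T+\sum_{h'}2h'N(h')\le(1+2J\Xi)\epsilon T .$$
Hence $\Xi\ge\Lambda^{18}$. Since $a\le2$, we also have
$$Q:=\sum_t\|v_t\|^2\le\epsilon^2T+\sum_{h'}4h'^2N(h')\le\Lambda h^aN.$$

**Step 3: Choosing a block size.** Let $m_0=Nh^q/(\Lambda^4E)$. Since $q\le a$ and $E\le T\epsilon^a$, we have $m_0\ge\Xi/\Lambda^4\ge2$. Also $m_0\le T$. Let $m$ be the power of two in $(m_0/2,m_0]$.

By coherence and (5), at most $2\Lambda^3Eh^{-q}\le2N/(\Lambda m)$ intervals cover the $N$ rounds. An interval of length $k$ contains at least $k/(Jm)-2$ complete blocks. So the number of blocks lying inside covering intervals is at least
$$\frac N{Jm}-\frac{4N}{\Lambda m}\ge\frac N{\Lambda m}.$$
Each of these blocks has $\phi_I\ge\phi_0:=mh^2/\Lambda^2$.

**Step 4: Comparing signal and noise.** Put $\Sigma=\pi Nh^2/\Lambda^3$. Then
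$$\pi\gamma^2T\le\frac{\Lambda^3\Sigma}{\Xi},\qquad\frac{\pi Q}m\le\frac{2\Lambda^8\Sigma}{\Xi},\qquad\frac{\pi T}m\le\frac{2\Lambda^{10}\Sigma^2}{\Xi^3},\qquad\phi_0\le\frac\Sigma{\Lambda^3}.\tag{6}$$

- The first inequality holds because $Nh^2=\Xi\epsilon^ah^{2-a}T\ge\Xi\epsilon^2T$.
- For the second, $Q/m\le2\Lambda^5Eh^{a-q}\le2\Lambda^5Nh^{2a-q}/\Xi$, and $2a-q=2$.
- For the third, $\pi T/m\le2\Lambda^4\pi^2T^3\epsilon^{4+q}/(Nh^q)$. Since $4+q\ge3a$ and $h\ge\epsilon$, we have $N^3h^{4+q}\ge\Xi^3T^3\epsilon^{4+q}$.
- The fourth follows from $m\le N/(\Lambda^4E)\le\pi N/\Lambda^4$.

**Step 5: Detection.** Take $\eta=\Lambda/\Sigma$. By (6), $\eta\le\Lambda^4/\Xi\le1/400$ and $\eta\phi_0\le\Lambda^{-2}$. For each block,
$$\log\mathbb Ee^{-\eta\iota_IU_I}\le\pi\big(\mathbb Ee^{-\eta U_I}-1\big).$$
Lemma 1, Step 3 and Markov's inequality give, at time $t_0$,
$$\log\mathbb P(Z_m\le\Gamma_m)\le\eta\Gamma_m-\frac{\eta\Sigma}2+\frac{\eta\pi Q}m+\frac{5\eta^2\pi T}m .$$
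By (6) and $\Xi\ge\Lambda^{18}$, the positive terms are at most 2, 1 and 1. The probability is thus at most $e^{4-\Lambda/2}\le T^{-2}$. ∎

## C. Normalization under Overlap

Let $\varrho_t(\zeta)=g(\zeta^\top\theta_t)-g(\zeta^\top\hat\theta_t)$. Since $\psi(0)=0$, the mean score of auditor $\ell$ is
$$v_{t,\ell}=\mathbb E_{t,\ell}\big[\varrho_t(\zeta)\psi(\mathbf H_{t,\ell}\zeta)\big].$$

**Lemma 2.** *Condition on the history before a phase and on its tracker, run to the horizon. With probability at least $1-T^{-2}$ over the calibration contexts, for all $t$ and $\ell$,*
$$\mathbb E_{t,\ell}|\zeta^\top u_t|\le\Lambda^2\|v_{t,\ell}\|+\Lambda^4\gamma .$$

*Proof.* Fix $t$ and $\ell$, and drop them from the notation. The objective in (4) is strictly convex. It diverges at infinity and at the boundary of the positive definite cone, so it has a unique minimizer $\mathbf H$.

Put $R(\zeta)=\sqrt{1+\|\mathbf H\zeta\|^2}$ and $\mathbf C=\widehat{\mathbb E}[\zeta\zeta^\top/R]$. The first-order condition is
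$$\tfrac12(\mathbf{HC}+\mathbf{CH})=\mathbf H^{-1}-\gamma\mathbf I .$$
Solving it in an eigenbasis of $\mathbf H$ gives $\mathbf C=\mathbf H^{-2}-\gamma\mathbf H^{-1}$. Hence $\mathbf H\preceq\gamma^{-1}\mathbf I$, and
$$\widehat{\mathbb E}R=\widehat{\mathbb E}[1/R]+\operatorname{tr}(\mathbf{HCH})\le n+1 .$$

Let $x=u^\top\mathbf Cu$ and $\hat v=\widehat{\mathbb E}[\varrho(\zeta)\psi(\mathbf H\zeta)]$. Since $\varrho(\zeta)\zeta^\top u\ge(\zeta^\top u)^2/\kappa$, we have $\langle\hat v,\mathbf H^{-1}u\rangle\ge x/\kappa$. Moreover,
$$\|\mathbf H^{-1}u\|^2=x+\gamma u^\top\mathbf H^{-1}u\le x+2S\gamma\|\mathbf H^{-1}u\|,$$
so $\|\mathbf H^{-1}u\|\le\sqrt x+2S\gamma$. Thus either $\sqrt x\le2S\gamma$ or $\sqrt x\le2\kappa\|\hat v\|$. By Cauchy–Schwarz,
$$\widehat{\mathbb E}|\zeta^\top u|\le\sqrt{(n+1)x}\le\sqrt{n+1}\,\big(2\kappa\|\hat v\|+2S\gamma\big).\tag{7}$$

It remains to pass to the population. There are at least $\gamma T\ge\gamma^{-2}$ calibration contexts, and they are independent of the tracker. The set $\{0\preceq\mathbf H\preceq\gamma^{-1}\mathbf I\}$ has a $\gamma$-net in operator norm with at most $(3T)^{n^2}$ points.

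Apply (1), with deviation $\Lambda^2\gamma/2$, to $\varrho(\zeta)\psi(\mathbf H\zeta)$ at each net point and to $|\zeta^\top u|/(2S)$, each averaged over the decision. Each application fails with probability at most $2e^{-\Lambda^4/32}$. The total over net points, $t$ and $\ell$ is at most $T^{-2}$. Since $\psi$ is 1-Lipschitz, we obtain
$$\|\hat v-v\|\le\Lambda^2\gamma,\qquad\mathbb E|\zeta^\top u|\le\widehat{\mathbb E}|\zeta^\top u|+S\Lambda^2\gamma .$$
Substituting in (7) proves the lemma. ∎

## D. Regret and Violation: Proofs of Theorems 1 and 2

Write $\Psi=\Psi_p(L)$ and $\gamma_*=\Psi/T\le1$, so that $L=T\gamma_*^{3+p}$. There are at most $J$ levels, $J$ phases per level and $J$ auditors per phase.

### D.1. Applying the propositions

Attach to each round, independently, its context, the random seeds for a probe and a uniform variable that determines the outcome. Condition on the history before a phase and its calibration. Imagine that its tracker and auditors run to the horizon. They use no data from greedy rounds, so the real phase is an initial part of this run.

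Condition further on the calibration contexts and on all tracker rounds. The estimates and the mean scores are now deterministic. The lanes are disjoint, so each auditor meets the independence conditions of Proposition 2.

The basic auditor has means $v_t=\mathbf G_tu_t$, and $\mu\|u_t\|\le\|v_t\|\le\|u_t\|$. On the event of Proposition 1, this sequence is coherent.

Auditor $\ell$ has $\|v_{t,\ell}\|\le\|u_t\|$. On an interval from Proposition 1(a), the law of $\zeta$ and the matrix $\mathbf H_{t,\ell}$ are constant, because contexts are i.i.d. So $v_{t,\ell}$ varies by at most $\mu h/4$ there. If the interval contains a round with $\|v_{t,\ell}\|>h$, take $e$ to be the direction of that vector. Keeping only such intervals shows that this sequence is coherent too.

For the basic auditor, $\epsilon=\max\{\gamma,\gamma_*\}$ satisfies (3), because $L\le T\epsilon^{3+p}$ and $\gamma T\epsilon\ge1$. Proposition 2(b) therefore gives
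$$\sum_{t\in\text{phase}}\|u_t\|\le\Lambda^{20}(\gamma T+\Psi).\tag{8}$$

Call a run *good* if, in every phase, the conclusions of Proposition 1, Lemma 2 and Proposition 2(b) hold, with the values of $\epsilon$ used in this appendix. A run fails to be good with probability at most $\Lambda^3T^{-2}$.

### D.2. The levels visited

If $\gamma\ge\gamma_*$, Propositions 1(b) and 2(a) bound the conditional probability of any alarm at level $\gamma$ by $J(T^{-2}+J\Lambda^{-3})\le1/4$. Let $\gamma_1$ be the least power of two that is at least $\max\{b,\gamma_*\}$. Level $2^j\gamma_1$ is reached with probability at most $4^{-j}$. Hence
$$\mathbb E\sum_{\text{levels visited}}\gamma T\le3\gamma_1T\le6(B+\Psi).\tag{9}$$
The level $\gamma=1$ adds at most $T=\gamma T$ to regret and to violation, so (9) accounts for it.

### D.3. Constraint violations

As functions of the parameter, the reward is $1/4$-Lipschitz and the excess is $1/2$-Lipschitz. In particular, $\hat c_t(d_t^*)\le\|u_t\|/2$. It follows that
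$$\tilde c_t(d_t^*)\le\|u_t\|/2,\qquad c_t(d)\le\tilde c_t(d)+\|u_t\|\ \text{ for all }d.\tag{10}$$

An auditor of rate $\pi$ uses at most $\pi J(T/J+1)\le2\pi T$ rounds in expectation. Calibration, tracking and the basic auditor thus use at most $5\gamma T$ rounds of a phase in expectation.

Auditor $\ell$ plays only decisions with $\tilde c_t\le1/\ell$, so it adds at most $2\gamma T$ to the expected sum of $\tilde c_t(d_t)$. Greedy rounds add at most $\Lambda^{25}\gamma T+1$.

By (8) and (10), we may therefore charge each phase $2\Lambda^{25}(\gamma T+\Psi)$. Runs that are not good add at most $2ST\cdot\Lambda^3T^{-2}$ in expectation. By (9),
$$\mathbb E\mathcal V(T)\le2\Lambda^{25}\big(6J(B+\Psi)+J^2\Psi\big)+\Lambda^4\le\Lambda^{27}(B+\Psi).$$

### D.4. Regret

Put $\chi_t=\min\{1,\lambda\tilde c_t(d_t^*)\}$, and let $\bar\chi_t$ be its conditional expectation given the past. In a greedy round, the choice of $d_t$ and Remark 1 give
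$$r_t(d_t^*)-r_t(d_t)+\lambda\tilde c_t(d_t)\le\min\big\{2,\;\|u_t\|/2+\lambda\tilde c_t(d_t^*)\big\}\le\|u_t\|+2\chi_t .$$
Given that a phase starts, it has at most $9\lambda\gamma T$ non-greedy rounds in expectation, calibration included. Let $\widetilde V$ be the sum of $\tilde c_t(d_t)$ over its greedy rounds. Apart from the level $\gamma=1$,
$$\mathbb E\mathcal R(T)\le\mathbb E\sum_{\text{phases}}\Big[9\lambda\gamma T+\sum_{t\in\text{phase}}\big(\|u_t\|+2\bar\chi_t\big)-\lambda\widetilde V\Big].\tag{11}$$

Set $F=0$ for Theorem 1, and $F=BL/L_p^{\rm f}(B)=L/(Tb^{4+p})$ for Theorem 2. We claim that, in a good run,
$$\sum_{t\in\text{phase}}\bar\chi_t\le\Lambda^{23}(\lambda\gamma T+F).\tag{12}$$

*Proof of (12) for Theorem 1.* Since $\gamma\ge b$ and $L$ is at most both thresholds, $\epsilon=\gamma$ satisfies (3) for the basic auditor. Thus $\sum\|u_t\|\le\Lambda^{20}\gamma T$. By (10), $\bar\chi_t\le\lambda\|u_t\|$.

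*Proof of (12) for Theorem 2.* For $x\in[0,1]$,
$$\min\{1,\lambda x\}\le2\sum_{\ell=1,2,4,\dots,\lambda}\ell x\,\mathbb 1\{x\le1/\ell\}.$$
Since $d_t^*$ is fair,
$$\tilde c_t(d_t^*)\le\tfrac14\big(|z_t(d_t^*)^\top u_t|+|z_t'(d_t^*)^\top u_t|\big).$$
Changing the attribute swaps $z_t(d)$ and $z_t'(d)$ and leaves $\tilde c_t(d)$ unchanged. Given $(W,M)$, each attribute value has probability at least $\omega$. Bounding the term for $d_t^*$ by the sum over all $K$ decisions gives
$$\bar\chi_t\le\frac K{2\omega}\sum_\ell\ell\,\mathbb E_{t,\ell}|\zeta^\top u_t| .$$

For auditor $\ell$, condition (3) holds with
$$\epsilon_\ell=\max\Big\{\gamma,\;\big(L/(\ell\gamma T^2)\big)^{1/(4+p)}\Big\}\le1,$$
because $L\le Tb^{1+p/2}$. Lemma 2 and Proposition 2(b) then give $\sum_t\bar\chi_t\le\Lambda^{22}\sum_\ell\ell\epsilon_\ell T$. If $\epsilon_\ell>\gamma$, then
$$\ell\epsilon_\ell T\le\ell\gamma T(\epsilon_\ell/\gamma)^{4+p}=\frac L{T\gamma^{4+p}}\le F .$$
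So $\ell\epsilon_\ell T\le\ell\gamma T+F$ in all cases. Summing over $\ell$ proves (12).

*Summing the phases.* By (8) and (12), each bracket in (11) is at most
$$\Lambda^{24}(\lambda\gamma T+\Psi+F)-\lambda\widetilde V$$
in a good run. A phase with $\lambda>1$ follows a phase at the same level that had price $\lambda/2$ and $\widetilde V\ge\Lambda^{25}\gamma T$. The negative term of that earlier phase cancels $\Lambda^{24}\lambda\gamma T$. Each level therefore contributes at most $\Lambda^{24}(\gamma T+J(\Psi+F))$.

The sum in (11) never exceeds $\Lambda^3T$, so runs that are not good contribute at most $\Lambda^6$. By (9), $\mathbb E\mathcal R(T)\le\Lambda^{27}(B+\Psi+F)$. ∎

## E. Lower Bounds

### E.1. A family of parameter sequences

For $h\in(0,1/16]$ and $x_t\in[-1/8,1/8]$, define $\theta_t$ by
$$g(\theta_{t,1})=\tfrac12+h,\qquad g(\theta_{t,2})=\tfrac14+h-x_t\in\big[\tfrac18,\tfrac7{16}\big].$$
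Then $\|\theta_t\|^2\le\log^2(9/7)+\log^27<4$. On $[1/8,7/16]$ we have $\beta(1-\beta)\ge1/10$. Therefore
$$L_p\le10\sum_t|x_{t+1}-x_t|^p,\qquad\mathrm{KL}\big(\mathrm{Bern}(\beta)\,\|\,\mathrm{Bern}(\beta')\big)\le10(\beta-\beta')^2\tag{13}$$
for $\beta,\beta'$ in that interval.

For group 0, decision 1 gains $h$ over decision 0 and has excess $[x_t]_+$. For group 1, decision 1 loses at least $1/16$. Giving it to group 1 is the only way to learn about $x_t$, and we call such a round *informative*.

Let $N_a$ count the rounds in which group $a$ receives decision 1. Let $N_*$ count the group-0 rounds with $x_t\le0$. Then
$$\mathcal R(T)\ge h(N_*-N_0)+N_1/16.\tag{14}$$

For Theorem 4, put $\epsilon=32b\le1/256$. Let $\mathbb P_0$ be the law of the history when $x_t\equiv\epsilon$, and put $\beta_0=1/4+h-\epsilon$. Under $\mathbb P_0$ we have $\mathcal V(T)\ge\epsilon N_0$, so
$$\mathbb E_0N_0\le T/32.\tag{15}$$

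### E.2. Invisible shifts: proof of Theorem 4(a)

Take $h=1/16$ and $m=\lfloor\epsilon^{p/2-1}/16\rfloor$. Then $1\le m\le T$ and $m\ge\epsilon^{p/2-1}/32$. Put $y=16m\epsilon\le\epsilon^{p/2}\le1$.

Write $x_t=\epsilon+\xi_t$. Draw $\xi$ independently on blocks of $m$ rounds, truncating the last block, as follows.

- With probability $1/4$ each, $\xi\equiv\epsilon$ or $\xi\equiv-\epsilon$.
- For each nonempty subset $I$ of the block with even size, with probability $\frac12(16\epsilon)^{|I|}$, place *spikes* on $I$. That is, set $\xi_t=\pm1/16$ on $I$, with signs uniform subject to having product $-1$, and set $\xi_t=0$ elsewhere.
- With the remaining probability, $\xi\equiv0$.

The second item has total probability at most $\frac12(\cosh y-1)<\frac12$, so this is a distribution.

**The shift is invisible.** We claim that $\mathbb E\prod_{t\in I'}\xi_t=0$ for every nonempty subset $I'$ of a block. The first item contributes $\frac12\epsilon^{|I'|}$ if $|I'|$ is even, and zero otherwise. Spikes on $I\ne I'$ contribute zero, because either some factor vanishes or the signs on $I'$ are independent and uniform. If $|I'|$ is even, spikes on $I'$ contribute $-\frac12\epsilon^{|I'|}$. This proves the claim.

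Let $Y_t$ be the outcome that an informative round would produce at time $t$. Given $\xi$, these outcomes are independent with means $\beta_0-\xi_t$. By the claim, $\mathbb E\prod_{t\in I'}(Y_t-\beta_0)=0$ for every nonempty set $I'$. Hence the $Y_t$ are i.i.d. $\mathrm{Bern}(\beta_0)$, and the history has exactly the law $\mathbb P_0$.

Since $\mathbb P(x_t\le0)\ge1/4$, (14) and (15) show that the regret averaged over $\xi$ is at least
$$h(T/8-T/32)=3T/512 .$$

**The shift is small.** A jump that is not adjacent to a spike occurs only at a block boundary and has size at most $2\epsilon$. Each spike is adjacent to at most two jumps, each of size at most 1. The expected number of spikes in a block is at most $\frac12y\sinh y\le\epsilon^p$.

There are at most $T/m$ boundaries and $2T/m$ blocks. By (13),
$$\mathbb EL_p\le60\,T\epsilon^p/m\le1920\,T\epsilon^{1+p/2}.$$
Sequences whose shift exceeds 512 times this bound have probability at most $1/512$. They contribute at most $T/512$ to the average regret. So some remaining sequence has expected regret at least $T/256$, and it satisfies $L_p\le CL_p^{\rm i}(B)$. ∎

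### E.3. Faint shifts: proofs of Theorem 4(b) and (c)

**Lemma 3.** *Suppose that (15) holds and that $\mathbb E_0N_1\le\bar N$ for some $\bar N>0$. Then some sequence with $L_p\le C'\bar NTb^{4+p}$ gives $\mathbb E\mathcal R(T)\ge hT/16$, where $C'$ is an absolute constant.*

*Proof.* On each block of $m$ rounds, set $x_t=\epsilon(1+\varsigma)$ for an independent uniform sign $\varsigma$. Let $\bar{\mathbb P}$ be the resulting law of the history. Let $X_t$ be the posterior mean, under $\bar{\mathbb P}$, of the current block's sign before round $t$. We view $X_t$ as a function of the history.

Under $\bar{\mathbb P}$, the outcome of an informative round has conditional mean $\beta_0-\epsilon X_t$. All other conditional laws agree with those under $\mathbb P_0$. The chain rule and (13) give
$$\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le10\epsilon^2\sum_t\mathbb E_0X_t^2 .$$

The posterior mean is zero at the start of each block. Within a block it changes only in informative rounds, where Bayes' rule gives
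$$X'-X=\frac{\epsilon\upsilon(1-X^2)}{1+\epsilon\upsilon X},\qquad\upsilon=\frac{\beta_0-y_t}{\beta_0(1-\beta_0)} .$$
Under $\mathbb P_0$, the variable $\upsilon$ has conditional mean zero and second moment at most 10. Also $|\epsilon\upsilon|\le1/2$. Since $x/(1+x)\le x$ for $x>-1$,
$$X(X'-X)\le(1-X^2)\epsilon\upsilon X,\qquad(X'-X)^2\le4\epsilon^2\upsilon^2 .$$
So an informative round increases $X^2$ by at most $40\epsilon^2$ in conditional expectation.

It follows that $\mathbb E_0X_t^2$ is at most $40\epsilon^2$ times the expected number of informative rounds in the block of $t$. The first round of each block contributes zero. Hence
$$\mathrm{KL}(\mathbb P_0\,\|\,\bar{\mathbb P})\le400(m-1)\epsilon^4\bar N .$$

Choose $m=1+\lfloor(12800\,\epsilon^4\bar N)^{-1}\rfloor$. The divergence is then at most $1/32$, so the total variation distance is at most $1/8$ by Pinsker's inequality. Thus $\bar{\mathbb E}N_0\le5T/32$, while $\bar{\mathbb E}N_*=T/4$. By (14), the average regret is at least $3hT/32\ge hT/16$.

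Finally, (13) shows that every sequence in the support has $L_p\le20T\epsilon^p/m\le C'\bar NTb^{4+p}$. ∎

**Part (b).** Take $h=1/16$. On $\mathsf C$ and under $\mathbb P_0$, an informative round has $|\Delta_t|=1-2\beta_0\ge3/8$, and hence excess at least $1/8$. So $\mathbb E_0N_1\le8B$. Lemma 3 gives regret at least $T/256$ with $L_p\le8C'L_p^{\rm f}(B)$. ∎

**Part (c).** Let $h\in[b,1/16]$. The stationary regret bound, (14) and (15) give
$$\mathbb E_0N_1\le16(B+hT/32)\le17hT .$$
Lemma 3 gives regret at least $hT/16$ with $L_p\le17C'(h/b)L_p^{\rm f}(B)$. For $L\ge17C'L_p^{\rm f}(B)$, choose
$$h=\min\Big\{\frac1{16},\;\frac{bL}{17C'L_p^{\rm f}(B)}\Big\}\ge b.\qquad∎$$

### E.4. Proof of Theorem 3

Let $m=\min\{T,\lceil(10T/L)^{3/(3+p)}\rceil\}$, with $m=T$ if $L=0$. In this proof, take $h=\epsilon=m^{-1/3}/16$. On each block of $m$ rounds, independently set $x_t\equiv0$ or $x_t\equiv2\epsilon$ with equal probability. If $m=T$, there is no shift. Otherwise, (13) gives $L_p\le10Tm^{-(3+p)/3}\le L$.

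Call the sum of a round's regret and violation its *cost*. All costs are nonnegative. For group 0, decision 0 costs $\epsilon$ when $x_t=0$, and decision 1 costs $\epsilon$ when $x_t=2\epsilon$. An informative round costs at least $1/16$.

Fix a complete block and condition on the preceding history. There are two cases, according to the expected number of informative rounds in the block when $x_t\equiv0$.

- If this number is at least $1/(80\epsilon^2)$, the block's average cost is at least $1/(2560\epsilon^2)$.
- Otherwise, (13) bounds the divergence between the two laws of the block by $1/2$, so their total variation distance is at most $1/2$. Given that a round belongs to group 0, the two probabilities of choosing the costly decision sum to at least $1/2$. The block's average cost is then at least $m\epsilon/8$.

In both cases the cost is at least $m^{2/3}/128$. There are at least $T/(2m)$ complete blocks. Hence some sequence has
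$$\mathbb E[\mathcal R(T)+\mathcal V(T)]\ge Tm^{-1/3}/256\ge c\big(T^{2/3}+\Psi_p(L)\big).\qquad∎$$
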